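# GREEDY TEACHING SIGNALS FOR GRAPH EDIT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph edit network can only insert a node by attaching it to an existing one. Paassen et al. (2021) showed that this restriction is cheap: a node mapping between two graphs can be turned, in quadratic time, into a teaching signal that wastes at most $2(C-1)$ edits, where $C$ is the number of components of the target graph. Their proof computes components, an auxiliary graph, shortest paths, and a depth-first insertion schedule. In this paper, we replace all four by one greedy loop. In each round, every node inserts a missing successor if it has one. If no node can, the newest node inserts an arbitrary missing node. We prove all guarantees of the theorem from this rule, and we show that its bounds are sharp for every construction. We also show that, for directed graphs, the components in the statement have to be read as strong rather than weak.

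## 1 INTRODUCTION

Graph edit networks (GENs) predict the next graph in a time series by emitting edits (Paassen et al., 2021). To train them, one needs target scores, called a *teaching signal*, whose edits turn a graph $G$ into its successor $G'$. The main result of Paassen et al. (2021), their Theorem 2, constructs such a signal from a mapping between the nodes of $G$ and $G'$.

The difficulty lies in the insertions. Each new node arrives with an edge from the node that inserted it, and two edits are wasted if $G'$ lacks this edge. Further, a node can insert only once per step, and after a pause it may never insert again. The original proof meets these constraints by planning ahead. It computes the components of $G'$, joins those without a matched node to a root, builds a shortest-path forest, and assigns insertion times by a depth-first traversal. We are not aware of another proof.

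In this work, we show that no plan is needed. A node that inserts greedily pauses only when it has nothing left to insert. If all nodes are stuck, the newest node has not yet had a chance to pause, so it may continue the process. This wastes one edge, but it always opens an untouched component. Thus, components occur only in the analysis, and we need no auxiliary graph, shortest paths, or timetable. Our proofs rely on no outside result.

## 2 BACKGROUND

**Edit Scripts and Mappings:** It is well known that the graph edit distance can be expressed through node mappings (Justice & Hero, 2006; Bougleux et al., 2015; Blumenthal, 2019). We count differences between two graphs on a common node set, in the spirit of the edit grid of Justice & Hero (2006). Equation 1 below is a unit-cost form of Corollary 2 of Bougleux et al. (2015). We claim no novelty for this part.

**Broadcasting and Graph Growth:** Our ordinary rounds are greedy broadcasting in the telephone model, where every informed node calls at most one neighbor per round (Hedetniemi et al., 1988). Restarting at an unvisited node is standard in graph search. Mertzios et al. (2021) study a related growth model that trades rounds against excess edges. From Paassen et al. (2021), we keep the idea of inserting all nodes first and repairing everything else in one final step, at the price of two edits per auxiliary edge. Our contribution is the simpler insertion phase and its analysis.

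**Graph Edits:** A graph $G=(V,E,\boldsymbol X)$ has directed edges $E\subseteq V\times V$ and an attribute $x_u\in\mathbb R^n$ at each node $u$. An *edit* inserts or deletes one edge, inserts or deletes one isolated node, or replaces one attribute. A *script* $\bar\delta$ is a finite sequence of edits, and $d_{\mathrm{GED}}(G,G')$ is the least length $|\bar\delta|$ of a script with $\bar\delta(G)\cong G'$.

By *component* we mean strongly connected component. For symmetric edge sets, this is the usual notion. Paassen et al. (2021) say only "connected components", but the bound is false for weak components (Appendix A.2).

**Graph Edit Networks:** One step of a teaching signal assigns to each node $u$ of the current graph a score $\nu_u$, an attribute $y_u$, and filter scores $e_u^+,e_u^-$. It also assigns a score $\epsilon_{u,v}$ to each pair of nodes. Call $u$ *doomed* if $\nu_u<-\frac12$. The decoder of Paassen et al. (2021, Algorithm 1) emits the following edits, in this order.

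- (a) It deletes all edges with a doomed endpoint.
- (b) For non-doomed $u,v$ with $e_u^+>0$ and $e_v^->0$, it deletes a present edge $(u,v)$ if $\epsilon_{u,v}<-\frac12$ and inserts an absent one if $\epsilon_{u,v}>\frac12$.
- (c) If $|\nu_u|\le\frac12$ and $y_u$ differs from the attribute of $u$, it replaces that attribute by $y_u$.
- (d) For each $u$ with $\nu_u>\frac12$, in index order, it inserts a node with attribute $y_u$ at the next free index, and an edge from $u$ to this node.
- (e) It deletes the doomed nodes in descending index order.

The script of a signal is the concatenation of the edits of its steps. We write $\nu_{k,u}$ and $y_{k,u}$ for the values in step $k$.

## 3 GREEDY TEACHING SIGNALS

Let $G=(V,E,\boldsymbol X)$ and $G'=(V',E',\boldsymbol X')$ have $M$ and $N$ nodes, respectively. We first put both graphs on a common set of names (Section 3.1), then construct the signal (Section 3.2), and finally state its guarantees (Section 3.3).

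### 3.1 ALIGNMENT

**Definition 1** (Graph Mapping). A *graph mapping* $\psi$ is a one-to-one matching between some nodes of $G$ and some nodes of $G'$. We denote the set of unmatched nodes of $G'$ by $\mathrm{Ins}_\psi$.

Paassen et al. (2021) encode the matching as a permutation of $\{1,\dots,M+N\}$, in which $i\le M$ is matched to $\psi(i)$ if $\psi(i)\le N$, and $M+1,\dots,M+|\mathrm{Ins}_\psi|$ are sent to $\mathrm{Ins}_\psi$. Every matching has such an encoding, since the remaining $M$ arguments can be sent to $N+1,\dots,N+M$.

Given $\psi$, we give matched nodes the same name and all other nodes distinct names, so that $\mathrm{Ins}_\psi=V'\setminus V$. The *direct script* $\bar\delta_\psi$ corrects the attributes on $V\cap V'$, inserts $V'\setminus V$, inserts $E'\setminus E$, deletes $E\setminus E'$, and deletes the now isolated nodes $V\setminus V'$. It turns $G$ into $G'$, and its length is

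$$|\bar\delta_\psi|=|V\triangle V'|+|E\triangle E'|+\rho,\qquad \rho:=|\{u\in V\cap V' : x_u\ne x'_u\}|,\tag{1}$$

where $\triangle$ denotes the symmetric difference.

### 3.2 CONSTRUCTION

Algorithm 1 keeps a list $P$ of the nodes present so far. A node of $G'$ is *missing* if it is not in $P$. When we say that *$u$ inserts $v$*, we immediately append $v$ to $P$ and add $(u,v)$ to a set $F$.

---

**Algorithm 1** The greedy insertion rule.

---

1. $P\leftarrow$ the nodes of $G$ in index order, and $F\leftarrow\emptyset$.
2. **while** some node is missing, play a round:
3. &emsp; **for** each $u$ that was in $P$ at the start of the round, in order:
4. &emsp;&emsp; **if** $(u,v)\in E'$ for some missing $v$, then $u$ inserts one such $v$.
5. &emsp; **if** nothing was inserted in this round, the last node of $P$ inserts any one missing node.

---

We call an insertion in line 5 a *jump*, and we let $K$ be the number of rounds.

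**Insertion steps:** Round $k$ defines step $k$ of the signal. If $u$ inserts $v$, we set $\nu_{k,u}=1$ and $y_{k,u}=x'_v$. For every other node, $y_{k,u}$ is its current attribute, and $\nu_{k,u}$ is $0$ if $u\in V'$ and $-\frac14$ otherwise. All filter scores are $-1$ and all edge scores are $0$.

The decoder treats $-\frac14$ exactly like $0$. We use this value only so that the implication in property 3 below also holds literally for nodes that are deleted at the end.

**Final step:** In step $K+1$, we set $(\nu_u,y_u)=(0,x'_u)$ for $u\in V'$ and $(\nu_u,y_u)=(-1,x_u)$ for $u\in V\setminus V'$. The edge scores are

$$\epsilon_{u,v}=\mathbf 1[(u,v)\in E']-\mathbf 1[(u,v)\in E\cup F].$$

We set $e_u^+=1$ if row $u$ of this matrix is nonzero, and $e_v^-=1$ if column $v$ is nonzero. All other filter scores are $-1$.

For example, let $G$ be the single node $1$. Let $G'$ have nodes $1,\dots,5$, with the pairs $\{1,2\}$, $\{1,3\}$, and $\{4,5\}$ joined in both directions, and let all attributes be equal. Node $1$ inserts $2$ and then $3$. Next, $3$ jumps to $4$, and $4$ inserts $5$. The final step deletes $(3,4)$ and adds the three reverse edges. This makes $12$ edits, compared to $10$ for the direct script.

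### 3.3 THEORY

We number the results as in Paassen et al. (2021). The first one is the known fact that mappings are as good as scripts. It ensures that optimal mappings exist, but the main theorem does not depend on it.

**Theorem 1** (Script to mapping). *From a script $\bar\delta$ and an isomorphism $\bar\delta(G)\cong G'$, one can compute in polynomial time a graph mapping $\psi$ and its direct script such that $|\bar\delta_\psi|\le|\bar\delta|$.*

The proof is in Appendix A.1. We now state the main theorem.

**Theorem 2** (Mapping to teaching signal). *Let $\psi$ be a graph mapping between $G$ and $G'$ with $|\mathrm{Ins}_\psi|<N$, and let $G'$ have $C$ components. The construction of Section 3.2 takes time $\mathcal O(M^2+N^2)$. Its $K+1$ steps and their script $\bar\delta$ have the following properties.*

1. *$\bar\delta(G)\cong G'$.*
2. *$|\bar\delta|\le|\bar\delta_\psi|+2(C-1)$.*
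3. *Steps $1,\dots,K$ only insert nodes with their attaching edges. A present node that does not insert in some step never inserts later, and $\nu_{k,u}=0$ implies $\nu_{k+1,u}=\dots=\nu_{K+1,u}=0$.*
4. *Step $K+1$ inserts no node.*
5. *$K\le|\mathrm{Ins}_\psi|$.*

*The bounds in properties 2 and 5 are sharp.*

The proof is in Appendix A.2. As in the original, the running time treats an attribute as one unit and stores the zero edge matrix of the first $K$ steps only once.

**Corollary 1** (Near-optimality). *Let $G$ and $G'$ be non-empty, and let $|\bar\delta_\psi|=d_{\mathrm{GED}}(G,G')$. A GEN that reproduces the signal for $\psi$ transforms $G$ into $G'$ with at most $d_{\mathrm{GED}}(G,G')+2(C-1)$ edits.*

*Proof.* By Equation 1, the empty matching costs $M+N+|E|+|E'|$. Matching any one pair saves two node edits, adds at most one replacement, and adds no edge edit. Hence the optimal $\psi$ is non-empty, so $|\mathrm{Ins}_\psi|<N$ and Theorem 2 applies. $\square$

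## 4 CONCLUSION

We derived the teaching signal theorem for graph edit networks from a single greedy loop. The proof rests on two facts: a node that pauses is never needed again, and every jump opens a new component. Because the loop opens these components one after another, it can take more steps than the original schedule on particular inputs. The guarantees on steps, edits, and running time are the same.

# A PROOFS

## A.1 PROOF OF THEOREM 1

Run $\bar\delta$ on $G$, letting nodes keep their names and giving each inserted node a fresh name. Transfer the final names to $G'$ along the isomorphism, and let $\psi$ match equal names. Both $\psi$ and $\bar\delta_\psi$ are computed in polynomial time.

Let the *state* of a name be its attribute or "absent", and let the state of an ordered pair of names be "edge" or "no edge". Equation 1 counts the names and pairs whose states differ between $G$ and $G'$. Each edit changes at most one state, so $|\bar\delta_\psi|\le|\bar\delta|$. $\square$

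## A.2 PROOF OF THEOREM 2

The assumption $|\mathrm{Ins}_\psi|<N$ says that $V\cap V'\ne\emptyset$. In particular, $P$ always has a last node, so line 5 is well-defined.

**Rounds and time (property 5).** Every round inserts a missing node, so $K\le|\mathrm{Ins}_\psi|$. Because $P$ only grows, each node can resume its search in line 4 where it last stopped. Thus each row of the adjacency matrix of $G'$ is scanned once overall. The remaining work is $\mathcal O(M+N)$ per round and $\mathcal O((M+N)^2)$ for the alignment and the final step. The total is $\mathcal O(M^2+N^2)$.

**Pauses (properties 3 and 4).** The first $K$ steps trigger only rule (d), and the final step does not trigger it. Suppose that $u$ is present at the start of round $k$ and does not insert in this round. Then $u$ has no missing successor in $G'$, so line 4 never applies to it again. The round appends a node behind $u$, so line 5 never applies to it again either. If moreover $\nu_{k,u}=0$, then $u\in V'$, and hence all its later scores are $0$.

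**Correctness (property 1).** Rule (d) creates nodes in the order in which they are appended to $P$, so positions in $P$ are the decoder's indices. After $K$ steps, the graph has nodes $V\cup V'$ and edges $E\cup F$, and the new nodes carry their target attributes.

In the final step, the doomed nodes are those of $V\setminus V'$, and no edge of $E'$ touches them. Hence rules (a) and (b) edit exactly the pairs in $(E\cup F)\triangle E'$, once each. Rule (c) corrects the $\rho$ wrong attributes, and rule (e) deletes $V\setminus V'$. The result is $G'$.

**Length (property 2).** Each edge of $F$ ends in a new node, so $F\cap E=\emptyset$. Counting the edits just listed and using Equation 1, we obtain

$$\begin{aligned}
|\bar\delta|&=|V\triangle V'|+\rho+|F|+|(E\cup F)\triangle E'|\\
&=|\bar\delta_\psi|+|F|-|F\cap E'|+|F\setminus E'|\\
&=|\bar\delta_\psi|+2\,|F\setminus E'|.
\end{aligned}$$

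Only jumps contribute to $F\setminus E'$. Just before a jump to $v$, no edge of $G'$ leads from $P$ to a missing node. Thus $v$ is unreachable from $P$ in $G'$, and its component is disjoint from $P$. Every jump therefore increases the number of components that meet $P$. This number is at least $1$ initially and at most $C$ finally, so $|F\setminus E'|\le C-1$.

**Sharpness.** Let $G$ be a single node without edges, let $\psi$ match it, and let all attributes be equal. Then $|\mathrm{Ins}_\psi|=N-1$. Any signal that produces $G'$ applies rule (d) at least $N-1$ times, inserting a node and an edge each time.

For property 2, let $G'$ consist of $N=C$ isolated nodes, as in Paassen et al. (2021). Then $|\bar\delta_\psi|=C-1$. Every inserted edge must be deleted again, so any signal needs at least $3(C-1)=|\bar\delta_\psi|+2(C-1)$ edits.

For property 5, let $G'$ be a directed cycle on $N\ge2$ nodes, and consider any signal with properties 1, 2, and 4. Since $C=1$, it has at most $2N-1$ edits. These must be the $N-1$ node insertions and $N$ edge insertions needed to build $G'$, so nothing is deleted. All out-degrees in $G'$ are $1$, so each node inserts at most once. By induction, exactly one node has not yet inserted at the start of each step. Each step therefore inserts at most one node, and $K\ge N-1=|\mathrm{Ins}_\psi|$. $\square$

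**Remark** (Weak components). With $G$ and $\psi$ as in the sharpness examples, let $G'$ have three nodes and the edges $(2,1)$ and $(3,1)$. This graph is weakly connected, and $|\bar\delta_\psi|=4$. A signal that produces $G'$ with at most four edits would consist of two applications of rule (d). These create two edges with different heads, a contradiction. So no construction achieves properties 1 and 2 in general if $C$ counts weak components.

Our rule also covers the cases in which the original construction does work with weak components. That construction joins its root to a set $R$ of component representatives, spends $2|R|$ extra edits, and needs every node of $G'$ to be reachable from $(V\cap V')\cup R$. Under this condition, some node of $R$ is missing at every jump, because missing nodes are then unreachable from $P$. Choosing such a node in line 5 gives $|\bar\delta|\le|\bar\delta_\psi|+2|R|$ as well.
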